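\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\NN}[1]{\|#1\|_*}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\AN}[1]{\|#1\|_{\circ}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Learning Low-Rank Sign Matrices:\\ A Barrier for Greedy and Nuclear-Norm Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy rank-one pursuit and nuclear-norm regularization are standard ways to fit a low-rank matrix to binary data. We show that, under the logistic or hinge loss, neither has a guarantee that is polynomial in the target rank. We construct an $n\times n$ matrix of rank $n^{o(1)}$ whose sign pattern, after an $o(1)$ fraction of its entries is erased, has spectral norm at most $(2+o(1))\sqrt n$, the value for pure noise. Before the erasure, Forster's theorem forces this norm to be $n^{1-o(1)}$. As a result, even with noiseless and fully observed labels, improving on the average loss of the zero matrix by a constant requires nuclear norm $\Omega(n^{3/2})$. This order is enough to memorize an arbitrary sign matrix. On a nearly fully observed variant, greedy pursuit needs $\Omega(n)$ iterations, however its coefficients are refined.
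\end{abstract}

\section{Introduction}

Signed networks, votes and multilabel data are naturally stored as matrices with entries $\pm1$. A common model is that the entries are the signs of a real matrix of low rank. Given labels $O\in\{\pm1\}^{n\times n}$ on a set $\Omega$ of observed positions, the model is fitted by solving
\begin{equation}\label{eq:model}
\min_X\; f(X)=\sum_{(i,j)\in\Omega}\ell(O_{ij}X_{ij})\;:\;\rank(X)\le r,
\end{equation}
where $\ell$ is the logistic loss $\log(1+e^{-z})$ or the hinge loss $\max(0,1-z)$.

One approach to \eqref{eq:model} replaces the rank by the nuclear norm [Srebro et al., 2004b; Davenport et al., 2014]. Another builds the solution from one singular pair of the gradient at a time [Shalev-Shwartz et al., 2011; Wang et al., 2014]. The greedy low-rank learning (GLRL) algorithm of Yao and Kwok [2016] follows the second approach for general smooth and nonsmooth losses, and \eqref{eq:model} is its main smooth application. Its appeal is that $T$ iterations give rank at most $T$. One hopes that $T$ need not be much larger than $r$.

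The existing analyses do not establish this. The rates of Yao and Kwok involve a gradient ratio that may be as small as $1/\sqrt n$. Other guarantees depend on the nuclear norm of the comparison matrix [Shalev-Shwartz et al., 2011], on a bound on its entries [Davenport et al., 2014], or on restricted strong convexity [Khanna et al., 2017; Axiotis and Sviridenko, 2021]. The rank controls none of these, because a classification loss rewards large entries of the correct sign.

If every entry must be classified with a margin, low rank is known not to imply low norm [Buhrman et al., 2007; Sherstov, 2008; Hatami et al., 2022]. However, learning only asks for a small \emph{average} loss, and a few difficult entries can then be given up. Indeed, the sign pattern of any rank-$r$ matrix can be fitted to a fixed average hinge loss with nuclear norm $2^{O(r)}n$, whatever the size of its entries [Kamath et al., 2020]. This leaves a basic question. Do nuclear norm $\mathrm{poly}(r)\,n$ and $\mathrm{poly}(r)$ greedy iterations suffice?

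In this paper, we show that they do not. At rank $r=n^{o(1)}$, both approaches can already need as much as they would on unstructured data.
\begin{itemize}
\item There is a rank-$r$ matrix whose sign pattern has spectral norm at most $(2+o(1))\sqrt n$ once an $o(1)$ fraction of each row is erased (Theorem~\ref{thm:main}). Thus, the spectral bound of Forster [2002] fails for partial matrices of density $1-o(1)$.
\item When all entries of this sign pattern are observed, the infimum in \eqref{eq:model} is zero. Yet no matrix of nuclear norm $o(n^{3/2})$ has average loss below $\ell(0)-o(1)$, and this lower bound holds for every nonnegative convex loss (Theorem~\ref{thm:norm}).
\item With a small fraction of the entries missing, every variant of GLRL can be forced to output exactly zero on almost all entries for $\Omega(n)$ iterations (Theorem~\ref{thm:greedy}).
\end{itemize}
The results are unconditional. In terms of $r$, the lower bounds grow as $r^{\Omega(\log r/(\log\log r)^4)}$. To our knowledge, no superpolynomial lower bound was known on the norm needed for a constant average hinge or logistic loss.

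\medskip\noindent
\textbf{Notation}: The singular values of $A$ are $\smax(A)=\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\NN{A}$ is their sum. We write $\FN{A}$ for the Frobenius norm, $\langle A,B\rangle$ for the entrywise inner product, and $A\otimes B$ for the Kronecker product. The matrix $P_\Omega(A)$ agrees with $A$ on $\Omega$ and is zero elsewhere. A matrix is also viewed as a function of a row index and a column index, and $\E A$ is its average entry. For $A\in\R^{a\times b}$, let $\AN{A}=\smax(A)/\sqrt{ab}$. This is a norm, and
\begin{equation}\label{eq:norm}
\AN{A\otimes B}=\AN{A}\AN{B},\qquad \AN{A}\le\FN{A}/\sqrt{ab}\le\max_{i,j}|A_{ij}|.
\end{equation}

\section{Review: Greedy Low-Rank Learning and Forster's Bound}

For an $L$-smooth objective, GLRL starts from $X_0=0$. At iteration $t$, it computes the leading singular triple $(u_t,s_t,v_t)$ of $\nabla f(X_{t-1})$ and sets
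\begin{equation}\label{eq:glrl}
X_t=X_{t-1}-\frac{s_t}{L}u_tv_t^\top .
\end{equation}
The logistic loss has $L=1/4$. The step may be followed by a refinement of all coefficients, or of only two in the economic variant. For nonsmooth objectives, several leading singular pairs of a subgradient are used instead.

Smoothness gives
\begin{equation}\label{eq:descent}
f(X_t)\le f(X_{t-1})-\frac{s_t^2}{2L}.
\end{equation}
Progress is therefore governed by the ratio $\gamma_t=\smax(\nabla f(X_t))/\FN{\nabla f(X_t)}$, which lies in $[1/\sqrt n,1]$.

There is a good reason to expect this ratio to be large on low-rank data. Suppose that $O=\sign(X_*)$, where $X_*$ has rank at most $r$ and no zero entry. Forster [2002] proved that $\smax(O)\ge n/r$, with no assumption on the magnitudes in $X_*$. Razborov and Sherstov [2010] extended the bound: if at most $\epsilon n^2$ entries are unobserved, then
\begin{equation}\label{eq:forster}
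\smax(P_\Omega(O))\ge\left(\frac1r-\epsilon\right)n .
\end{equation}
As $\nabla f(0)$ is a multiple of $P_\Omega(O)$, full observation gives $\gamma_0\ge1/r$. Later gradients are copies of $-O$ with entries reweighted by numbers in $[0,1]$, and each misclassified entry keeps weight at least $1/2$. A version of Forster's bound for dense reweightings would thus guarantee good progress for as long as many labels are misclassified. The next section shows that there is no such version.

\section{Low-Rank Sign Matrices with the Spectral Norm of Noise}

For $n\ge2$ and $0<\epsilon\le1/2$, let
\begin{equation}\label{eq:param}
d=\left\lceil30\log_2\frac n\epsilon\right\rceil,\qquad
s=\left\lceil\log_{4/3}\frac{8(d+3)}{\epsilon^2}\right\rceil,\qquad
r(n,\epsilon)=(d+1)^{4s\sqrt d+1}.
\end{equation}
When $\epsilon$ is fixed, and also when $\epsilon=1/\log n$,
\[
r(n,\epsilon)=2^{O(\sqrt{\log n}\,(\log\log n)^2)}=n^{o(1)}.
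\]
The following Theorem is our main result. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
For every $n\ge2$ and $0<\epsilon\le1/2$, there are an $n\times n$ integer matrix $X_*$ with no zero entry and a set $\Omega$ of positions such that, with $O=\sign(X_*)$,
\begin{enumerate}
\item[(i)] $\rank(X_*)\le r(n,\epsilon)$;
\item[(ii)] $\Omega$ omits at most $\epsilon n$ positions in each row;
\item[(iii)] $\smax(P_\Omega(O))\le(2+\epsilon)\sqrt n$.
\end{enumerate}
The entries of $X_*$ have $\mathrm{polylog}(n/\epsilon)$ bits.
\end{theorem}

A matrix of independent random signs has spectral norm $(2+o(1))\sqrt n$ [Geman, 1980]. Moreover, (ii) forces $\smax(P_\Omega(O))\ge\sqrt{(1-\epsilon)n}$. Hence, for small $\epsilon$, (iii) is optimal up to a factor of about two. Equivalently, $\gamma_0$ is within this factor of its smallest possible value.

\subsection{Proposed Construction}\label{sec:construction}

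We first build two large matrices of the same size: a low-rank matrix $Z$, and a reweighting $\psi$ of its sign pattern. Theorem~\ref{thm:main} is then obtained by selecting rows and columns, and keeping each entry with probability $|\psi|$.

For $x,y\in\{0,1\}^d$, let $\tau=\sum_ix_iy_i$ and $\chi=(-1)^\tau$. Then $\chi$ is a Hadamard matrix, so $\AN{\chi}=2^{-d/2}$. A polynomial of degree at most $k$ in $\tau$ is a combination of the rank-one matrices $\prod_{i\in I}x_iy_i$ with $|I|\le k$. It therefore has rank at most $(d+1)^k$.

The count $\tau$ usually lies in a window of width about $\sqrt d$, and on this window a polynomial of low degree has the same sign as $\chi$. We would like to keep the entries in the window and erase the tail. This fails, because $\chi$ needs its tail in order to have a small norm. Instead, we replace the tail by other entries that have almost the same effect on the spectrum, and whose signs can be produced at low rank. The replacement has a tail of its own, which is replaced in turn. The ranks of the successive levels add, while the remaining error decreases geometrically.

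\paragraph{The base level.}
Let $w=\sqrt{sd}$ and $W=\{a\in\mathbb Z:|a-d/4|\le4w\}$. Define
\[
p(\tau)=\pm\prod_{a\,:\,a,\,a+1\in W}(2\tau-2a-1).
\]
Its values are odd integers that alternate in sign along $W$. We choose the leading sign so that $\sign p(\tau)=\chi$ for $\tau\in W$. To reduce the weight of the tail, we use the soft window
\[
g(x,y)=\Pr_I\Big[\,\Big|\sum_{i\in I}x_iy_i-\frac d8\Big|\le w\Big],
\]
where $I$ is a uniformly random subset of $\{1,\dots,d\}$. Split it as $g=g_0+g_1+g_2$, with
\[
g_0=g\,\one[\tau\in W],\qquad g_j=g\,\one[\tau\notin W,\ \tau\equiv j\ (\mathrm{mod}\ 2)]\quad(j=1,2).
\]
Products of functions, such as $g\chi$, are taken entrywise.

\paragraph{A correction level.}
A correction level uses $s$ fresh pairs of $d$-bit strings, with counts $\tau_1,\dots,\tau_s$. Let
\[
Q=\prod_{i=1}^s\ \prod_{\substack{a\text{ even}\\|a-d/4|\le\sqrt d}}(\tau_i-a)^2,
\qquad
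P=\one[\tau_1,\dots,\tau_s\text{ are all odd}].
\]
We call the level \emph{active} if $Q>0$. This is a rare event, and it occurs whenever $P=1$. Define three nonnegative matrices
\[
N=\one[Q=0],\qquad A=(2^s-1)P,\qquad B=\one[Q>0]-P .
\]
They satisfy the identity
\begin{equation}\label{eq:key}
N+B-A=1-\prod_{i=1}^s\big(1-(-1)^{\tau_i}\big),
\end{equation}
whose right-hand side has a tiny norm. Thus, weight on the inactive entries $N$ can be traded for weight $A-B$ on active entries. Only the small part $B$ comes with the wrong sign.

\paragraph{Stacking the levels.}
Take the base level and $d$ correction levels on disjoint variables. A row index now lists the $x$-strings of all levels, and a column index lists the $y$-strings. Write $Q_k$ for the copy of $Q$ at level $k$. With $M=1+\max\{\max|p(\tau)|,\max Q\}$, define
\begin{equation}\label{eq:Z}
Z=p(\tau)+\sum_{k=1}^d(-M)^kQ_k .
\end{equation}
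The highest active level determines the sign of $Z$. Consecutive levels have opposite signs, so the part with the wrong sign at one level can be handed to the next. For $j=1,2$, define on the correction levels
\begin{equation}\label{eq:Psi}
\Psi_j=\sum_{k=j}^d(-1)^k\,N^{\otimes(j-1)}\otimes B^{\otimes(k-j)}\otimes A\otimes N^{\otimes(d-k)} .
\end{equation}
Finally, let
\begin{equation}\label{eq:psi}
\psi=(g_0\chi)\otimes N^{\otimes d}+g_1\otimes\Psi_1+g_2\otimes\Psi_2 .
\end{equation}

\subsection{Spectral Norm}

In this section, $d$ and $s$ may be any integers with $d\ge60$ and $5\le s\le d$. The first Lemma shows that the soft window keeps most of the mass, is small on the tail, and leaves $\chi$ with a small norm.

\begin{lemma}\label{lem:window}
$\E g_0\ge1-3e^{-2s}$, $\;0\le g_1,g_2\le e^{-2s}$, and $\AN{g\chi}\le2^{-d/5}$.
\end{lemma}

The second shows that $\Psi_j$ can stand in for $(-1)^jN^{\otimes d}$, although the two have disjoint supports.

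\begin{lemma}\label{lem:telescope}
$\E N\ge1-(3/4)^s$, and $\AN{\Psi_j-(-1)^jN^{\otimes d}}\le3d^2\,2^{-d/2}$ for $j=1,2$.
\end{lemma}

Hence, $\psi$ is close in norm to $(g\chi)\otimes N^{\otimes d}$, and we obtain the following.

\begin{proposition}\label{pr:kernel}
The matrices in \eqref{eq:Z} and \eqref{eq:psi} have the following properties.
\begin{enumerate}
\item[(a)] $\rank(Z)\le(d+1)^{4s\sqrt d+1}$, and the entries of $Z$ are nonzero integers with $O(sd^{3/2}\log d)$ bits.
\item[(b)] $|\psi|\le1$, and every nonzero entry of $\psi$ has the sign of the corresponding entry of $Z$.
\item[(c)] $\E|\psi|\ge1-(d+3)(3/4)^s$.
\item[(d)] $\AN{\psi}\le2^{-d/6}$.
\end{enumerate}
\end{proposition}

To pass to an $n\times n$ matrix, we sample the columns at random and choose the rows by a barrier argument.

\subsection{Discussion}

The construction builds on two earlier ideas. Alman and Williams [2017] used interpolation on a central window to show that the Hadamard matrix agrees with a low-rank matrix on most entries. This alone cannot give Theorem~\ref{thm:main}. Their low-rank matrix has entries of size $n^{o(1)}$ in the relevant range, so its correlation with the entries on which it is correct certifies a spectral norm of $n^{1-o(1)}$ after the other entries are erased.

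Alternating priorities with geometric weights, as in \eqref{eq:Z}, come from the ODD-MAX-BIT function of Beigel [1994]. Buhrman et al.\ [2007] used that function to separate sign-rank from margin, and Thaler [2016] constructed dual witnesses for its compositions with other functions. These are worst-case bounds, for which the witness may put its mass on a vanishing fraction of the inputs. What is new here is a witness that is almost uniform, as expressed by (b) and (c). This comes from making the active levels rare through \eqref{eq:key}, and from using the soft window to pay for their large weight $2^s$.

The barrier argument is that of Batson et al.\ [2012], used with equal weights as in [Srivastava and Vershynin, 2013]. Long and Servedio [2010] showed that label noise defeats convex boosting. In the next section, convex losses are defeated without any noise.

\section{Low-Rank Matrix Learning with All Entries Observed}

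Let $X_*$ and $O$ be as in Theorem~\ref{thm:main}. In this section, the learner sees all of $O$, and the set $\Omega$ is used only in the analysis. The average loss is
\[
F(X)=\frac1{n^2}\sum_{i,j}\ell(O_{ij}X_{ij}).
\]

\subsection{Nuclear Norm}

\begin{theorem}\label{thm:norm}
Let $\ell:\R\to[0,\infty)$ be convex, and let $\beta$ be a subgradient of $\ell$ at $0$. For every $X\in\R^{n\times n}$,
\[
F(X)\ge(1-\epsilon)\,\ell(0)-(2+\epsilon)\,|\beta|\,\frac{\NN{X}}{n^{3/2}} .
\]
If $\ell(z)\to0$ as $z\to\infty$, then $\inf\{F(X):\rank(X)\le r(n,\epsilon)\}=0$.
\end{theorem}

The order $n^{3/2}$ cannot be increased. For any sign matrix $O$ and any $z>0$, the matrix $zO$ has average loss $\ell(z)$ and nuclear norm at most $zn^{3/2}$.

The bound does not depend on how $X$ is computed. Since $\NN{UV^\top}\le\frac12(\FN{U}^2+\FN{V}^2)$, it applies to factorization methods with bounded factors. Since $\NN{X}\le\sqrt{\rank(X)}\,\FN{X}$, it also shows that a constant improvement on the zero matrix requires, for small $\epsilon$,
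\[
\rank(X)\cdot\frac1{n^2}\sum_{i,j}X_{ij}^2=\Omega(n).
\]

\subsection{Convergence}

For the basic GLRL iteration, Theorem~\ref{thm:norm} gives a linear lower bound on the number of steps.

\begin{corollary}\label{cor:glrl}
For the logistic loss, the iterates \eqref{eq:glrl} satisfy
\[
F(X_T)\ge\log2-2\epsilon-\frac{13\,T}{n}.
\]
\end{corollary}

\subsection{Margin-Based Learning}

The next Corollary treats maximum-margin matrix factorization and kernel methods.

\begin{corollary}\label{cor:margin}
Let $\ell$ be the hinge loss.
\begin{enumerate}
\item[(a)] For any training set $S$ of positions and any $\lambda>0$, every minimizer $\hat X$ of $\sum_{(i,j)\in S}\ell(O_{ij}X_{ij})+\lambda\NN{X}$ satisfies
\[
F(\hat X)\ge1-\epsilon-(2+\epsilon)\sqrt{|S|}/n .
\]
\item[(b)] There are $n$ points $\xi_i$ and $n$ halfspaces $h_j$, in dimension at most $r(n,\epsilon)$, with the following property. For every map $\phi$ into the unit ball of a Hilbert space, and all vectors $\theta_j$ of norm at most $R$,
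\[
\frac1{n^2}\sum_{i,j}\ell\big(h_j(\xi_i)\langle\theta_j,\phi(\xi_i)\rangle\big)\ge1-\epsilon-(2+\epsilon)R/\sqrt n .
\]
\end{enumerate}
\end{corollary}

By (a), the regularized estimator must see a constant fraction of the matrix before its average hinge loss is nontrivial. In (b), the kernel may be chosen with full knowledge of the points and the halfspaces. In the terms of Kamath et al.\ [2020], distribution-dependent margin complexity for the hinge loss can thus be $r^{\Omega(\log r/(\log\log r)^4)}$ for a class of dimension complexity at most $r$. This holds at every fixed error below $1$.

\section{Low-Rank Matrix Learning with Coefficient Refinement}

Refinement can make the coefficients very large, so a lower bound on the norm does not directly limit it. In this section, we allow arbitrary refinement and let a small fraction of the entries be missing.

\begin{definition}\label{def:greedy}
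A \emph{spectral greedy method} starts from $X_0=0$. At step $t$, it takes a subgradient $G_t$ of $f$ at $X_{t-1}$, and a singular pair $(u_t,v_t)$ of $G_t$ that belongs to one of its $t$ largest singular values. It then sets $X_t=\sum_{i,j\le t}\Theta_{ij}u_iv_j^\top$ for an arbitrary $\Theta\in\R^{t\times t}$.
\end{definition}

This includes GLRL with no refinement, economic refinement or full refinement. It includes nonsmooth GLRL, with each inner iteration counted as a step. It also includes the fully corrective method of Shalev-Shwartz et al.\ [2011] and the Frank--Wolfe method started at zero, when singular vectors are computed exactly.

\begin{theorem}\label{thm:greedy}
There is an absolute constant $c>0$ with the following property. Let $\ell$ be the logistic or hinge loss, fix $0<\epsilon\le1/4$, and let $n$ be sufficiently large. There is a square instance of \eqref{eq:model}, of order between $n$ and $(1+\epsilon)n$ and with at least a $1-3\epsilon$ fraction of its entries observed, such that
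\[
\inf\{f(X):\rank(X)\le r(n,\epsilon)\}\le2\epsilon^2f(0).
\]
On this instance, for every spectral greedy method and every $t\le c\epsilon^2n$, the iterate $X_t$ is zero on at least a $1-2\epsilon^2$ fraction of the observed entries. In particular, $f(X_t)\ge(1-2\epsilon^2)f(0)$.
\end{theorem}

The instance places a small block of random labels beside the matrix of Theorem~\ref{thm:main}. The low-rank part has such a small spectral norm that the method selects only directions in the random block. Thus, the failure extends from the loss to the predictions themselves.

\section{Conclusion}

We have shown that erasing a vanishing fraction of a sign matrix generated at rank $n^{o(1)}$ can lower its spectral norm to that of noise. Consequently, under classification losses, neither the nuclear norm nor the number of greedy iterations needed for a nontrivial fit is polynomial in the target rank.

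Three questions remain. First, the norm needed at a fixed accuracy, divided by $n$, lies in the worst case between $r^{\Omega(\log r/(\log\log r)^4)}$ and $2^{O(r)}$, and we do not know its true order. Second, for fully observed data, we bound the loss and not the sign accuracy, and we do not exclude refinement with very large coefficients. Third, our results concern norm-bounded solutions and spectral greedy methods. They leave open whether a different efficient algorithm can compete with rank $r$ using rank $\mathrm{poly}(r)$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.
\item N.~Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}, 1995.
\item K.~Axiotis and M.~Sviridenko. Local search algorithms for rank-constrained convex optimization. In \emph{ICLR}, 2021.
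\item J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.
\item R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 1994.
\item H.~Buhrman, N.~Vereshchagin, and R.~de Wolf. On computation and communication with small bias. In \emph{CCC}, 2007.
\item M.~Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters. 1-bit matrix completion. \emph{Information and Inference}, 2014.
\item J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 2002.
\item S.~Geman. A limit theorem for the norm of random matrices. \emph{Annals of Probability}, 1980.
\item H.~Hatami, K.~Hosseini, and S.~Lovett. Sign rank vs discrepancy. \emph{Theory of Computing}, 2022.
\item P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
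\item R.~Khanna, E.~Elenberg, A.~Dimakis, J.~Ghosh, and S.~Negahban. On approximation guarantees for greedy low rank optimization. In \emph{ICML}, 2017.
\item P.~Long and R.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 2010.
\item A.~Razborov and A.~Sherstov. The sign-rank of $\mathrm{AC}^0$. \emph{SIAM Journal on Computing}, 2010.
\item S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.
\item A.~Sherstov. Halfspace matrices. \emph{Computational Complexity}, 2008.
\item N.~Srebro, N.~Alon, and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{NIPS}, 2004a.
\item N.~Srebro, J.~Rennie, and T.~Jaakkola. Maximum-margin matrix factorization. In \emph{NIPS}, 2004b.
\item N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability}, 2013.
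\item J.~Thaler. Lower bounds for the approximate degree of block-composed functions. In \emph{ICALP}, 2016.
\item Z.~Wang, M.-J.~Lai, Z.~Lu, W.~Fan, H.~Davulcu, and J.~Ye. Rank-one matrix pursuit for matrix completion. In \emph{ICML}, 2014.
\item H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 1968.
\item Q.~Yao and J.~T.~Kwok. Learning of generalized low-rank models: A greedy approach. arXiv:1607.08012, 2016.
\end{list}}

\appendix

\section*{Lemma~\ref{lem:window}}

\begin{proof}
Let $\tau_I=\sum_{i\in I}x_iy_i$. When $x$, $y$ and $I$ are all random, $\tau_I$ is binomial with parameters $d$ and $1/8$. By Hoeffding's inequality,
\[
\E(1-g)\le2e^{-2w^2/d}=2e^{-2s}.
\]

Now fix $x,y$ with $\tau\notin W$. Then $\tau_I$ is binomial with parameters $\tau\le d$ and $1/2$, and its mean satisfies $|\tau/2-d/8|>2w$. For $|\tau_I-d/8|\le w$ to hold, $\tau_I$ must deviate from its mean by more than $w$ in one specified direction. Hence, $g(x,y)\le e^{-2w^2/d}=e^{-2s}$. This gives $g_1+g_2\le e^{-2s}$ everywhere, and so $\E g_0\ge1-3e^{-2s}$.

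For fixed $I$, the matrix $\one[|\tau_I-d/8|\le w]\,\chi$ is a Kronecker product of two matrices. The first depends on the coordinates in $I$ and has entries in $[-1,1]$. The second is the Hadamard matrix on the other $d-|I|$ coordinates. By \eqref{eq:norm}, the product has norm at most $2^{-(d-|I|)/2}$. Averaging over $I$,
\[
\AN{g\chi}\le\left(\frac{1+2^{-1/2}}2\right)^d\le2^{-d/5}.\qedhere
\]
\end{proof}

\section*{Lemma~\ref{lem:telescope}}

\begin{proof}
Each $\tau_i$ has mean $d/4$ and variance $3d/16$. Thus, $\Pr[|\tau_i-d/4|>\sqrt d]<1/4$. Also, $\Pr[\tau_i\text{ is odd}]=(1-2^{-d})/2<1/2$. If $Q>0$, one of these two events holds for every $i$. By independence, $\Pr[Q>0]\le(3/4)^s$, which proves the first claim.

The matrix $B$ has entries in $\{0,1\}$ and is supported on $\{Q>0\}$. As $s\ge5$, \eqref{eq:norm} gives
\[
\AN{B}\le(3/4)^{s/2}\le1/2,\qquad\AN{N}\le1 .
\]
Let $D=N+B-A=1-2^sP$, which is the matrix in \eqref{eq:key}. On expanding the product there, the constant term cancels, and a term with $m\ge1$ factors $(-1)^{\tau_i}$ has norm $2^{-md/2}$. Since $s2^{-d/2}\le1$,
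\[
\AN{D}\le(1+2^{-d/2})^s-1\le2s\,2^{-d/2}.
\]

Fix $j\in\{1,2\}$, and let
\begin{align*}
C_k&=N^{\otimes(j-1)}\otimes B^{\otimes(k-j)}\otimes N^{\otimes(d-k+1)}&&(j\le k\le d+1),\\
D_k&=N^{\otimes(j-1)}\otimes B^{\otimes(k-j)}\otimes D\otimes N^{\otimes(d-k)}&&(j\le k\le d).
\end{align*}
Substituting $A=N+B-D$ into \eqref{eq:Psi} makes the sum telescope:
\[
\Psi_j=\sum_{k=j}^d(-1)^k(C_k+C_{k+1}-D_k)
=(-1)^jC_j+(-1)^dC_{d+1}-\sum_{k=j}^d(-1)^kD_k .
\]
Here $C_j=N^{\otimes d}$. The matrix $C_{d+1}$ has at least $d-1$ factors equal to $B$, so $\AN{C_{d+1}}\le2^{1-d}$. Moreover, $\AN{D_k}\le\AN{D}$. Using $s\le d$,
\[
\AN{\Psi_j-(-1)^jN^{\otimes d}}\le2^{1-d}+2ds\,2^{-d/2}\le3d^2\,2^{-d/2}.\qedhere
\]
\end{proof}

\section*{Proposition~\ref{pr:kernel}}

\begin{proof}
(a) The degree of $p$ is at most $8\sqrt{sd}\le4s\sqrt d$. The matrix $Q$ is a Kronecker product of $s$ polynomials in one count, each of degree at most $2(\sqrt d+1)\le4\sqrt d$. Hence, each of the $d+1$ terms in \eqref{eq:Z} has rank at most $(d+1)^{4s\sqrt d}$. This gives the rank bound.

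At a given entry, let $k^*$ be the highest active level, with $k^*=0$ if there is none. If $k^*=0$, then $Z=p(\tau)$ is an odd integer. If $k^*\ge1$, the term of level $k^*$ has absolute value at least $M^{k^*}$, and all higher terms vanish. The lower terms have total absolute value at most
\[
(M-1)(1+M+\dots+M^{k^*-1})=M^{k^*}-1 .
\]
Therefore, $Z\ne0$ and
\begin{equation}\label{eq:sign}
\sign Z=\begin{cases}\sign p(\tau)&\text{if }k^*=0,\\(-1)^{k^*}&\text{if }k^*\ge1.\end{cases}
\end{equation}
Every linear factor of $p$ and $Q$ is $O(d)$ in absolute value, so $\log M=O(s\sqrt d\log d)$. As $|Z|<M^{d+1}$, the bound on the number of bits follows.

(b) The three terms in \eqref{eq:psi} have disjoint supports, because $g_0,g_1,g_2$ do. The first term has absolute value at most $1$. It is nonzero only if $k^*=0$ and $\tau\in W$, and its sign there is $\chi=\sign p(\tau)$.

The $k$th summand of \eqref{eq:Psi} is nonzero only if level $k$ is active and all higher levels are inactive, that is, only if $k^*=k$. Its value is then $(-1)^k(2^s-1)$. Thus, $|\Psi_j|\le2^s$, and a nonzero entry of $\Psi_j$ has $k^*\ge1$ and sign $(-1)^{k^*}$. By Lemma~\ref{lem:window}, $|g_j\otimes\Psi_j|\le e^{-2s}2^s\le1$. Comparing with \eqref{eq:sign} proves (b).

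(c) Keeping only the first term of \eqref{eq:psi}, Lemmas~\ref{lem:window} and~\ref{lem:telescope} give
\[
\E|\psi|\ge(\E g_0)(\E N)^d\ge1-3e^{-2s}-d(3/4)^s\ge1-(d+3)(3/4)^s .
\]

(d) Since $g\chi=g_0\chi-g_1+g_2$,
\[
\psi=(g\chi)\otimes N^{\otimes d}+\sum_{j=1}^2g_j\otimes\big(\Psi_j-(-1)^jN^{\otimes d}\big).
\]
By \eqref{eq:norm} and the two Lemmas, $\AN{\psi}\le2^{-d/5}+6d^22^{-d/2}$. For $d\ge60$, this is at most $2\cdot2^{-d/5}\le2^{-d/6}$.
\end{proof}

\section*{Theorem~\ref{thm:main}}

First, we state the selection step. It is the upper-barrier argument of Batson et al.\ [2012], and we include the proof for completeness.

\begin{lemma}\label{lem:select}
Let $a$ be a random nonzero vector in $\R^n$ with finite support and $\E aa^\top\preceq\kappa I$. There are $a_1,\dots,a_n$ in its support, not necessarily distinct, with $\sum_ia_ia_i^\top\preceq4\kappa nI$.
\end{lemma}

\begin{proof}
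For a symmetric $H\prec uI$, let $\Phi_u(H)=\tr(uI-H)^{-1}$. We maintain $H\prec uI$ and $\Phi_u(H)\le1/(2\kappa)$. Both hold initially, with $H=0$ and $u=2\kappa n$.

Let $u'=u+2\kappa$ and $Y=(u'I-H)^{-1}$. If $\lambda_i$ are the eigenvalues of $H$, then
\[
\Delta:=\Phi_u(H)-\Phi_{u'}(H)=\sum_i\frac{2\kappa}{(u-\lambda_i)(u'-\lambda_i)}\ge2\kappa\tr Y^2 .
\]
Consequently,
\[
\E\left[\frac{a^\top Y^2a}{\Delta}+a^\top Ya\right]\le\kappa\left(\frac{\tr Y^2}{\Delta}+\tr Y\right)\le1 .
\]
Choose $a$ in the support for which the bracket is at most $1$. As $a\ne0$, we have $a^\top Ya<1$, and so $H+aa^\top\prec u'I$. By the Sherman--Morrison formula,
\[
\Phi_{u'}(H+aa^\top)=\Phi_{u'}(H)+\frac{a^\top Y^2a}{1-a^\top Ya}\le\Phi_{u'}(H)+\Delta=\Phi_u(H).
\]
Thus, we may replace $(H,u)$ by $(H+aa^\top,u')$. After $n$ steps, $u=4\kappa n$.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\begin{proof}
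Take $d$ and $s$ from \eqref{eq:param}. Since $n/\epsilon\ge4$, we have $d\ge60$. Also, $s\ge5$, and
\[
s\le1+2.5\big(3+\log_2(d+3)+d/15\big)\le d .
\]
Proposition~\ref{pr:kernel} applies and gives
\[
\E|\psi|\ge1-\epsilon^2/8,\qquad \AN{\psi}\le(\epsilon/n)^5\le\delta:=\epsilon/(8n).
\]
From now on, $x$ and $y$ denote full row and column indices of $\psi$.

\emph{Columns.} Draw $y_1,\dots,y_n$ independently and uniformly. Given these, define a random vector $a\in\{0,\pm1\}^n$ as follows. Draw $x$ uniformly. Then, independently for each $j$, set $a_j=\sign Z(x,y_j)$ with probability $|\psi(x,y_j)|$, and $a_j=0$ otherwise. By Proposition~\ref{pr:kernel}(b), $\E[a_j\mid x]=\psi(x,y_j)$.

Let $\Sigma=\E[aa^\top\mid y_1,\dots,y_n]$. Its diagonal entries are at most $1$, and $\Sigma_{jk}=\E_x\psi(x,y_j)\psi(x,y_k)$ for $j\ne k$. Let $\mu_i$ be the singular values of $\psi$, normalized as in $\AN{\cdot}$. Then $\mu_i\le\delta$ and $\sum_i\mu_i^2\le1$. For $j\ne k$,
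\[
\E_{y_j,y_k}\Sigma_{jk}^2=\sum_i\mu_i^4\le\delta^2 .
\]
By Markov's inequality, with probability at least $3/4$ the off-diagonal part of $\Sigma$ has Frobenius norm at most $2n\delta=\epsilon/4$. Likewise, with probability at least $1/2$ the expected number of zeros in $a$, given the columns, is at most $\epsilon^2n/4$. Fix columns for which both events hold. Then $\Sigma\preceq(1+\epsilon/4)I$.

\emph{Rows.} Let $\mathcal G$ be the event that $a$ has at most $\epsilon n$ zeros. By Markov's inequality, $\Pr[\mathcal G]\ge1-\epsilon/4$. Hence,
\[
\E[aa^\top\mid\mathcal G]\preceq\frac{1+\epsilon/4}{1-\epsilon/4}\,I\preceq(1+\epsilon)I .
\]
Apply Lemma~\ref{lem:select} to the conditional distribution, with $\kappa=1+\epsilon$. For each selected vector $a_i$, let $x_i$ be a row index that produces it with positive probability. Define
\[
[X_*]_{ij}=Z(x_i,y_j),\qquad\Omega=\{(i,j):[a_i]_j\ne0\}.
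\]
Claim (i) and the statements on the entries follow from Proposition~\ref{pr:kernel}(a). Claim (ii) holds by the definition of $\mathcal G$. Finally, the $i$th row of $P_\Omega(O)$ is $a_i^\top$, so
\[
\smax(P_\Omega(O))\le2\sqrt{(1+\epsilon)n}\le(2+\epsilon)\sqrt n .\qedhere
\]
\end{proof}

\section*{Theorem~\ref{thm:norm}}

\begin{proof}
Use $\ell\ge0$ outside $\Omega$, and $\ell(z)\ge\ell(0)+\beta z$ on $\Omega$. By the duality of the spectral and nuclear norms,
\[
n^2F(X)\ge|\Omega|\,\ell(0)+\beta\langle P_\Omega(O),X\rangle
\ge(1-\epsilon)n^2\ell(0)-|\beta|(2+\epsilon)\sqrt n\,\NN{X}.
\]
For the second claim, $O_{ij}[X_*]_{ij}\ge1$ for all $i,j$. Thus, $F(zX_*)\to0$ as $z\to\infty$.
\end{proof}

\section*{Corollary~\ref{cor:glrl}}

\begin{proof}
Here $f=n^2F$, $L=1/4$ and $\beta=-1/2$. Let $\Delta=\log2-F(X_T)$. Summing \eqref{eq:descent} gives $2\sum_{t\le T}s_t^2\le n^2\Delta$. By \eqref{eq:glrl} and the Cauchy--Schwarz inequality,
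\[
\NN{X_T}\le4\sum_{t\le T}s_t\le n\sqrt{8T\Delta}.
\]
Since $2+\epsilon\le5/2$, Theorem~\ref{thm:norm} gives
\[
\Delta\le\epsilon\log2+\sqrt{12.5\,T\Delta/n}\le\epsilon+\frac\Delta2+\frac{6.25\,T}n .
\]
Rearranging proves the Corollary.
\end{proof}

\section*{Corollary~\ref{cor:margin}}

\begin{proof}
For the hinge loss, $\ell(0)=|\beta|=1$.

(a) The matrix $P_S(O)$ has zero training loss. Comparing objective values,
\[
\NN{\hat X}\le\NN{P_S(O)}\le\sqrt{n|S|}.
\]
Now apply Theorem~\ref{thm:norm}.

(b) Factor $[X_*]_{ij}=\langle\xi_i,\zeta_j\rangle$ in dimension $\rank(X_*)$, and let $h_j(\xi)=\sign\langle\xi,\zeta_j\rangle$. Then $h_j(\xi_i)=O_{ij}$. The matrix $X_{ij}=\langle\theta_j,\phi(\xi_i)\rangle$ is a product of two factors with Frobenius norms at most $\sqrt n$ and $R\sqrt n$. Hence, $\NN{X}\le nR$, and Theorem~\ref{thm:norm} applies.
\end{proof}

\section*{Theorem~\ref{thm:greedy}}

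First, we need a block of labels that no low-rank matrix predicts well. The counting argument is standard [Srebro et al., 2004a].

\begin{lemma}\label{lem:random}
Let $b$ be sufficiently large, and let $T=\lfloor b/2304\rfloor$. There is $\Gamma\in\{\pm1\}^{b\times b}$ with $\smax(\Gamma)\le3\sqrt b$ such that every $Y\in\R^{b\times b}$ of rank at most $T$ has $\Gamma_{ij}Y_{ij}\le0$ on at least $b^2/4$ entries.
\end{lemma}

\begin{proof}
We use the following form of the bound of Warren [1968]; see [Alon, 1995]. A list of $m$ real polynomials of degree at most $k$ in $v\le m$ variables has at most $(8ekm/v)^v$ sign patterns in $\{-,0,+\}^m$. The entries of a matrix of rank at most $T$ are $b^2$ quadratics in $2bT$ variables. Thus, such matrices have at most $(8eb/T)^{2bT}\le e^{b^2/100}$ sign patterns.

Let $\Gamma$ be uniformly random. By Hoeffding's inequality, a fixed pattern agrees with $\Gamma$ on more than $3b^2/4$ entries with probability at most $e^{-b^2/8}$. By the union bound, the second property holds with probability tending to one. So does the first, because $\smax(\Gamma)/\sqrt b\to2$ in probability [Geman, 1980].
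\end{proof}

We now prove Theorem~\ref{thm:greedy}.

\begin{proof}
Let
\[
K=\lceil5\cdot10^4/\epsilon\rceil,\qquad b=\lfloor\epsilon n/K\rfloor,\qquad h=Kb,\qquad T=\lfloor b/2304\rfloor .
\]
For large $n$, we have $\epsilon n/2\le h\le\epsilon n$ and $T\ge c\epsilon^2n$, where $c>0$ is absolute.

The instance has order $n+h$ and two diagonal blocks. The first block has the labels $O$ and the observed set $\Omega$ of Theorem~\ref{thm:main}. The second is fully observed and has labels $\Lambda=\Gamma\otimes J$, where $\Gamma$ is from Lemma~\ref{lem:random} and $J$ is the $K\times K$ all-ones matrix. The off-diagonal blocks are unobserved.

The observed fraction is at least $(1-\epsilon)/(1+\epsilon)^2\ge1-3\epsilon$. The second block contains at most a fraction $\epsilon^2/(1-\epsilon)\le2\epsilon^2$ of the observed entries. Placing $zX_*$ in the first block and zero elsewhere, and letting $z\to\infty$, gives the bound on the infimum.

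It remains to show that, for every $t\le T$, the vectors $u_t$ and $v_t$ are supported on the second block. Suppose this holds for all earlier steps. Then $X_{t-1}$ is supported on the second block and has rank at most $T$. The subgradient $G_t$ is block diagonal. Its first block is $\ell'(0)P_\Omega(O)$, whose spectral norm is less than $3\sqrt n$. Let $G$ be its second block, and let $Y$ be the second block of $X_{t-1}$.

Choose at random one row from each of the $b$ groups of rows of $\Lambda$, and one column from each of its $b$ groups of columns. The resulting submatrix of $\Lambda$ is $\Gamma$, and that of $Y$ has rank at most $T$. By Lemma~\ref{lem:random} and averaging, $\Lambda_{ij}Y_{ij}\le0$ on at least $h^2/4$ entries. For both losses, all subgradients lie in $[-1,0]$, and those at nonpositive arguments are at most $-1/2$. Therefore,
\[
-\langle G,\Lambda\rangle\ge h^2/8,\qquad\FN{G}\le h .
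\]
The matrix $\Lambda$ has rank at most $b$ and spectral norm at most $3K\sqrt b$. By von Neumann's trace inequality,
\[
\frac{K^2b^2}8\le3K\sqrt b\sum_{i=1}^b\sigma_i(G)\le3K\sqrt b\,\big(\sqrt T\,Kb+b\,\sigma_T(G)\big).
\]
As $\sqrt T\le\sqrt b/48$ and $Kh\ge25000\,n$, this gives
\[
\sigma_T(G)\ge\frac{K\sqrt b}{48}=\frac{\sqrt{Kh}}{48}>3\sqrt n .
\]

Hence, the singular value selected at step $t$ exceeds every singular value of the first block. The vectors $u_t$ and $v_t$ are eigenvectors of the block-diagonal matrices $G_tG_t^\top$ and $G_t^\top G_t$, so their components in the first block vanish. This completes the induction.

Thus, for $t\le T$, the iterate $X_t$ is zero on the first block, which contains at least a $1-2\epsilon^2$ fraction of the observed entries. As $\ell\ge0$, we obtain $f(X_t)\ge(1-2\epsilon^2)f(0)$.
\end{proof}

\end{document}
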